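\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\bb}{\mathbf b}
\newcommand{\by}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\cert}{\mathrm{cert}}
\newcommand{\gm}{\operatorname{gm}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\mathrm{Regret}^+}
\newcommand{\Vio}{\mathrm{Violation}^+}

\title{Minimax-Rate Strong Regret and Violation\\ in Linear CMDPs with Multiple Constraints}
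\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic constrained Markov decision processes with linear function approximation and $m$ constraints. Performance is measured by \emph{strong} regret and \emph{strong} violation, under which a surplus in one episode cannot offset a shortfall in another. We give a model-free, simulator-free, polynomial-time algorithm for which both are $\tO(m\sqrt{dH^3K}+m^2dH^7)$. Here $d$ is the feature dimension, $H$ is the horizon, $K$ is the number of episodes, and the number of actions enters polylogarithmically. Slater's condition is not needed. For fixed $m$ the leading term is minimax optimal up to logarithms. For one constraint it improves the best previous strong bound, $\tO(d^{5/2}H^2\sqrt K)$, by a factor $d^2\sqrt H$. The features may be infinite dimensional, in which case $d$ is an effective dimension. The main step is a reduction to unconstrained learning: a policy that an unconstrained learner wishes to try either can be blended into a nearly feasible mixture, or cuts away a constant fraction of the remaining dual variables. Under Slater's condition we also obtain violation that is polylogarithmic in $K$, and no violation in any episode if a strictly feasible policy is known.
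\end{abstract}

\section{Introduction}

An agent that manages a network or a power system must usually respect several budgets at once. The constrained Markov decision process (CMDP) models this by requiring the expected totals of some utility functions to stay above given thresholds. When the state space is large, the agent must also generalize across states.

Ghosh, Zhou and Shroff \cite{ghosh22} gave the first model-free, simulator-free algorithm for linear CMDPs. Under Slater's condition, their main theorem bounds regret and violation by $\tO(\sqrt{d^3H^3T})=\tO(\sqrt{d^3H^4K})$, where $T=KH$. Both of their metrics are signed sums, so they can be small for an agent that alternates between unsafe and overly cautious policies. Later work removed this cancellation, at a cost in the dimension. The best bound that counts both shortfalls episode by episode, without strict feasibility, is $\tO(d^{5/2}H^2\sqrt K)$ \cite{zhou26}. It relies on a search over one scalar price, and so treats one constraint. This leads to the following question:
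\begin{center}
\emph{Can a linear CMDP with several constraints be learned efficiently at the minimax rate,\\ with no cancellation across episodes and no feasibility margin?}
\end{center}

\textbf{Contribution.} For any fixed number of constraints the answer is yes, up to an additive term that is linear in $d$.
\begin{itemize}[leftmargin=*]
\item Strong regret and strong violation are both $\tO(m\sqrt{dH^3K}+m^2dH^7)$, assuming only feasibility (Theorem~\ref{thm:main}). For $m=1$ the leading term is smaller than that of \cite{ghosh22} by $d\sqrt H$, and smaller than that of \cite{zhou26} by $d^2\sqrt H$. The running time is polynomial in all parameters, including $m$.
\item The dimension enters only through an effective dimension, and at most linearly. The bound is therefore sublinear for every kernel whose information gain grows as $K^a$ with $a<1$.
\item We handle the constraints by a black-box reduction. It needs only an unconstrained learner that uses few policies and certifies their suboptimality. We construct such a learner with the required rate.
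\item Under Slater's condition with margin $\gamma$, paying a factor $H/\gamma$ in the regret makes the strong violation polylogarithmic in $K$. It becomes zero if a strictly feasible policy is known (Corollary~\ref{cor:safe}).
\end{itemize}

\subsection{Related Work}

Table~\ref{tab} lists the closest results. Ghosh et al.\ \cite{ghosh24} bound the strong violation with a price grid that is exponential in $H$. Kitamura et al.\ \cite{kitamura} use bisection and a known strictly feasible policy. Peng et al.\ \cite{peng} obtain $\sqrt K$ for both strong metrics under Slater's condition, and $K^{3/4}$ without it. Zhou \cite{zhou26} obtains $\sqrt K$ without it. Yu et al.\ \cite{yu} allow adversarial losses and constraints with full feedback, and bound the signed regret and the strong violation.

Without constraints, He et al.\ \cite{he} prove $\tO(d\sqrt{H^3K}+d^7H^8)$; see also \cite{voql}. The matching lower bound \cite{zgs} uses exponentially many actions, so it does not conflict with our rate. For unconstrained kernel MDPs, see \cite{vakili,hu}.

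Several of our tools are borrowed. Mixtures of unconstrained solutions appear in \cite{miryoosefi}, cutting planes for the CMDP dual in \cite{gladin}, and policy certificates in \cite{dann}. We use the centroid method of \cite{bv}. Our learner combines independent samples as in \cite{auer}, variance weighting \cite{zgs,he}, reference values \cite{zzj}, and medians of regressions \cite{hsu}. Its policies switch within an episode, as do those of \cite{voql}. Its exploration step is the multiplicative update of \cite{dayan}, analyzed by a telescoping argument like that of \cite{ccly}. The passage to general state spaces uses random discretization \cite{rust}.

\begin{table}[t]
\centering\small
\caption{Bounds for linear CMDPs, up to logarithms. Earlier bounds are shown for one constraint.}\label{tab}
\begin{tabular}{llllcl}
\toprule
Paper & Regret & Violation & Needs & Poly.\ time & Bound\\
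\midrule
\cite{ghosh22} & signed & signed & Slater & yes & $\sqrt{d^3H^4K}+H^2\sqrt K/\gamma$\\
\cite{ghosh24} & signed & strong & feasibility & no & $\sqrt{d^3H^4K}$\\
\cite{yu} & signed & strong & feasibility & yes & $\sqrt{d^3H^4K}+\sqrt{dH^5K}+d^3H^4$\\
\cite{zhou26} & strong & strong & feasibility & yes & $\sqrt{d^5H^4K}$\\
\textbf{Theorem~\ref{thm:main}} & strong & strong & feasibility & yes & $m\sqrt{dH^3K}+m^2dH^7$\\
\midrule
\cite{kitamura} & strong & zero & safe policy & yes & $\sqrt{d^5H^8K}/\gamma$\\
\textbf{Corollary~\ref{cor:safe}} & strong & zero & safe policy & yes & $(m\sqrt{dH^5K}+m^2dH^8)/\gamma$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

The CMDP has a measurable state space $\cS$, a finite action set $\cA$ with $|\cA|\ge2$, horizon $H$, and transition kernels $\bP_h$. There are deterministic functions $g_{j,h}:\cS\times\cA\to[0,1]$ for $j=0,\dots,m$, where $m\ge1$. The reward is $g_0$, and $g_1,\dots,g_m$ are utilities with known thresholds $b_j\in[0,H]$. Each of the $K\ge2$ episodes starts at $x_1$. The agent sees its trajectory and the values of the $g_{j,h}$ along it. We write $z=(x,a)$, $\bP_hf(z)=\int f\,d\bP_h(\cdot|z)$ and $V_j^\pi=\bE_\pi\sum_hg_{j,h}(z_h)$.

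Policies may be randomized and may use the history of the episode. In particular, the agent may draw one of finitely many policies at the start of an episode. We call this a \emph{mixture}.

\begin{assum}[Feasibility]\label{as:feas}
Some policy satisfies $V_j^\pi\ge b_j$ for all $j\in[m]$.
\end{assum}

\textbf{Performance Metric.} Let $\mathrm{OPT}$ be the supremum of $V_0^\pi$ over feasible policies, and let $\pi_k$ be the policy of episode $k$. Define
\[
\Reg(K)=\sum_{k=1}^K[\mathrm{OPT}-V_0^{\pi_k}]_+,\qquad
\Vio(K)=\sum_{k=1}^K\max_{j\in[m]}[b_j-V_j^{\pi_k}]_+ .
\]
These dominate the signed metrics of \cite{ghosh22}.

\textbf{Linear Function Approximation.} The agent knows a measurable map $\phi$ from $\cS\times\cA$ to the unit ball of a separable Hilbert space, and a number $B\ge1$.

\begin{assum}\label{as:lin}
There are unknown probability measures $\nu_h$, measurable maps $\psi_h$ and vectors $\theta_{j,h}$, with $\|\psi_h(x')\|\le B$ and $\|\theta_{j,h}\|\le B$, such that
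\[
\bP_h(dx'|z)=\langle\phi(z),\psi_h(x')\rangle\,\nu_h(dx'),\qquad g_{j,h}(z)=\langle\phi(z),\theta_{j,h}\rangle .
\]
\end{assum}

The analysis of \cite{ghosh22} takes $\bP_h=\langle\phi,\mu_h\rangle$ in $\mathbb R^d$ and uses $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$. That model satisfies Assumption~\ref{as:lin} with $\nu_h\propto\sum_i|\mu_h^i|$, $\psi_h=d\mu_h/d\nu_h$ and $B=d^{3/2}$.

\begin{definition}[Effective dimension]\label{def:d}
Let $\lambda_0=1/(9B^2H^3)$. From now on, $d\ge1$ is any number such that $\tr[\Phi(\Phi+\lambda_0I)^{-1}]\le d$ whenever $\Phi=\sum_i\phi(z_i)\phi(z_i)^\top$ has at most $K$ terms.
\end{definition}

The dimension of the feature space, when finite, is a valid choice of $d$. We write $\iota$ for a polynomial in $\log(KHBm|\cA|/p)$ with absolute degree and coefficients, where $p$ is the failure probability. It may change between occurrences, and $\tO$ hides it.

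\textbf{Dual problem.} \emph{In Sections~\ref{sec:alg} and \ref{sec:outline} and Appendices~\ref{app:pre}--\ref{app:thm}, all $g_{j,h}$, all $b_j$ and $\mathrm{OPT}$ are divided by $H$.} Then $v(\pi)=(V_0^\pi,\dots,V_m^\pi)\in[0,1]^{m+1}$. Let $\Delta$ be the probability simplex in $\mathbb R^{m+1}$. For $Y\in\Delta$, comparison with feasible policies gives
\begin{equation}\label{eq:weak}
\cD(Y):=\max_\pi\langle Y,v(\pi)\rangle\ \ge\ \langle Y,(\mathrm{OPT},b_1,\dots,b_m)\rangle .
\end{equation}
We never need strong duality or a bound on an optimal multiplier.

\section{Our Approach}\label{sec:alg}

Algorithm~\ref{alg:master} handles the constraints. It calls copies of Algorithm~\ref{alg:learn}, which we refer to as \emph{learners}. A learner works on the unconstrained reward $\sum_jY_jg_j$ for a fixed $Y\in\Delta$. Before each of its episodes it names a policy and a number $\cert\in(0,1]$ that bounds the suboptimality of that policy. It advances only when that policy is played. Throughout, $L$ is the least odd integer above $C_0\log(KHBm|\cA|/p)$, for a large absolute constant $C_0$.

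\begin{algorithm}[t]
\caption{Mix or Cut}\label{alg:master}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $U=1$, and the pool $\cP$ holds one arbitrary policy. Each power of two $\tau\in(\frac1{4K},\frac14]$ is a \emph{level}, with $S_\tau=\Delta$ and no learner.
\FOR{episodes $k=1,\dots,K$}
\STATE\label{ln:top} Set $\bb=(U,b_1,\dots,b_m)$, $F(Y)=\max_{\pi\in\cP}\langle Y,\hat v(\pi)+\rad(\pi)\one-\bb\rangle$ and $\epsilon=-\min_\Delta F$.
\IF{$\epsilon\le1/K$}
\STATE Set $\tau_k=1/K$ and $\alpha=0$.
\ELSE
\STATE The \emph{active} level is the $\tau$ with $2\tau<\epsilon\le4\tau$.
\STATE If it has no learner, start one at a near-centroid $Y_\tau$ of $S_\tau$.
\STATE Let $\pi^\circ$ be that learner's next policy, $\chi=\cert+\rad(\pi^\circ)$ and $\by=\hat v(\pi^\circ)-\bb$.
\STATE\label{ln:U} If $\langle Y_\tau,\by\rangle<-\chi$, lower $U$ until equality holds and return to line~\ref{ln:top}.
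\IF{$\chi<\tau/2$ or $\omega:=\max_{Y,Y'\in S_\tau}\langle Y-Y',\by\rangle\ge16m\chi$}
\STATE\label{ln:cut} \emph{Cut:} add $\pi^\circ$ to $\cP$, set $S_\tau\leftarrow\{Y\in S_\tau:\langle Y,\by\rangle\le\chi-\tau\}$, stop the learner, and return to line~\ref{ln:top}.
\ENDIF
\STATE Set $\tau_k=\tau$ and $\alpha=\tau/(40m\chi)$.
\ENDIF
\STATE\label{ln:mix} \emph{Mix:} find a mixture $\pi_k$, with weight $\alpha$ on $\pi^\circ$ and the rest on $\cP$, such that $\bE_{\pi\sim\pi_k}[\hat v(\pi)+\rad(\pi)\one]\ge\bb-5\tau_k\one$.
\STATE Report $\eta_k=5\tau_k+2\bE_{\pi\sim\pi_k}\rad(\pi)$ and play $\pi_k$. If $\pi^\circ$ is drawn, give the episode to its learner.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Dual Update.} If a policy $\pi$ has been drawn $N$ times, let $\hat v(\pi)$ be its mean observed return vector and let $\rad(\pi)=\min\{1,\sqrt{L/N}\}$. For $N=0$ these are $0$ and $1$. The number $U$ is an upper bound on $\mathrm{OPT}$, and $\epsilon$ estimates how far the pool is from the target $\bb$. The polytope $S_\tau$ contains every dual variable that witnesses a deficit of $\tau$. A \emph{near-centroid} of a convex body $S$ with centroid $\bar Y$ is a point $Y\in S$ with $Y-\bar Y\in(S-S)/(8m)$.

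\textbf{Policy.} A learner keeps a lower estimate $Q_h(x,a)$, a width $W_h(x)$, and an acceptance probability $\kappa_h(x,a)\in(0,1]$. Put $V_h=\max_aQ_h$ and $c_h=V_h-Q_h$. All value and width functions vanish at step $H+1$.

A Markov policy $\pi$ is always run in \emph{guarded} form. At step $h$, propose $a\sim\pi_h(\cdot|x_h)$, and accept and play it with probability $\kappa_h(x_h,a)$. At the first rejection, switch to the greedy policy of $Q$ for that step and all later ones. A \emph{step-$h$ sample} is the transition at step $h$ of an episode whose first $h$ proposals were accepted.

\textbf{Value Function Estimation.} Set
\[
R=\lceil H\ln|\cA|\rceil,\quad J=RH,\quad G=\lceil\log_2(36HK)\rceil,\quad \beta=\frac1{12G^3},\quad \lambda=\frac1{9JB^2H^2}.
\]
Consider a policy $\pi$ and weight functions $s_h\ge1/H$. A \emph{block} for $(\pi,s)$ consists of $n$ fresh episodes of guarded $\pi$. Its Gram operator at step $h$ is $\Lambda=\lambda I+\sum\phi(z)\phi(z)^\top/s_h(z)$, where the sum is over its step-$h$ samples. We use two routines.
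\begin{itemize}[leftmargin=*]
\item $\textsc{Width}(\pi,s)$ draws $L$ blocks. It returns $\ell_h(z)$, the $\lceil0.95L\rceil$-th smallest of the $L$ values $\|\phi(z)\|^2_{\Lambda^{-1}}$.
\item $\textsc{Fit}_h(y;\mathcal L)$ takes a target $y=y(z,x')$ and a list $\mathcal L$ of pairs $(\pi,s)$. It draws one block per entry and computes the pooled ridge estimate $(\sum\Lambda)^{-1}\sum\phi(z)y(z,x')/s_h(z)$. It does this $L$ times and returns the pointwise median of the $L$ linear predictions.
\end{itemize}
Every call draws new episodes. The calls marked ``shared'' use the same blocks for all $h$, which is possible because their targets are fixed in advance.

\begin{algorithm}[t]
\caption{Certified learner for the reward $r=\sum_jY_jg_j$}\label{alg:learn}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $Q_h=0$, $\kappa_h=1$, $W_h=2-h/H$ for $h\in[H]$.
\FOR{phases $i=0,1,\dots$}
\STATE Set $n=2^i$ and $\cert=\min\{1,15G^4W_1(x_1)+1/K\}$.
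\STATE Set $w_h(x,a)=\min\{1,3W_h(x)/\kappa_h(x,a)\}$, and let $\pi^1$ be uniform.
\FOR{rounds $t=1,\dots,R$}
\STATE $\ell^0_t=\textsc{Width}(\pi^t,1)$ and $X_{t,h}=\min\{1,\textsc{Fit}_h(V_{h+1}^2;(\pi^t,1))+(10\ell^0_{t,h})^{1/2}\}$ (shared).
\STATE $s_{t,h}=[X_{t,h}-Q_h^2+2/H]_++1/H+JH^2w_h$.
\STATE $\ell_t=\textsc{Width}(\pi^t,s_t)$ and $u_{t,h}=(10\ell_{t,h}/J)^{1/2}$.
\FOR{$h=H,\dots,1$}
\STATE $Z_{t,h}=\kappa_h\min\{(H-h+1)w_h,\ [\textsc{Fit}_h(\bar Z_{t,h+1};(\pi^t,s_t))]_++2u_{t,h}\}$.
\STATE $\bar Z_{t,h}(x)=\sum_a\pi^t_h(a|x)Z_{t,h}(x,a)$ and $\pi_h^{t+1}(a|x)=\pi^t_h(a|x)Z_{t,h}(x,a)/\bar Z_{t,h}(x)$.
\ENDFOR
\ENDFOR
\STATE Let $\mathcal L=((\pi^t,s_t))_{t\le R}$ and $u_h=(\frac1R\sum_tu_{t,h}^{-2})^{-1/2}$.
\STATE $\hat q_h=\textsc{Fit}_h(r_h+V_{h+1};\ H\text{ copies of }\mathcal L)$ (shared).
\FOR{$h=H,\dots,1$}
\STATE $Q'_h=\max\{Q_h,\min\{1,\hat q_h+\textsc{Fit}_h(V'_{h+1}-V_{h+1};\mathcal L)-2u_h\}\}$, $V'_h=\max_aQ'_h$, $c'_h=V'_h-Q'_h$.
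\STATE $W'_h=1/K+6e^{(H-h+1)/H}(\prod_t\bar Z_{t,h})^{1/R}$ and $\kappa'_h=\min\{\kappa_h,W'_h/(W'_h+\beta c'_h)\}$.
\ENDFOR
\STATE $(Q,W,\kappa)\leftarrow(Q',W',\kappa')$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Space and Time Complexities.} Every function in Algorithm~\ref{alg:learn} can be evaluated at a state from its $|\cA|$ feature vectors and the stored regression outputs. No transition model is estimated and no states are enumerated. Only inner products of features are needed. Algorithm~\ref{alg:master} solves linear programs with $\tO(m)$ variables and constraints, and computes $\tO(m)$ near-centroids (Lemma~\ref{lem:cuts} and Appendix~\ref{app:supp}). On the success event, space and time are thus polynomial in $K,H,|\cA|,m$ and $L$, counting real operations and inner products.

\section{Analysis}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:feas} and \ref{as:lin} hold, and let $p\in(0,1)$. With probability at least $1-p$, Algorithm~\ref{alg:master} satisfies
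\[
\max\{\Reg(K),\Vio(K)\}\le\iota\big(m\sqrt{dH^3K}+m^2dH^7\big).
\]
More precisely, for every $k\le K$ the reward shortfall and all utility shortfalls of $\pi_k$ are at most $H\eta_k$, and $\sum_{l\le k}H\eta_l\le\iota(m\sqrt{dH^3k}+m^2dH^7)$. The algorithm does not need to know $d$.
\end{theorem}

\textbf{Optimality.} Tabular MDPs with vacuous constraints form a special case with $d=|\cS||\cA|$. For them, every algorithm has worst-case expected regret $\Omega(\sqrt{dH^3K})$ when $H\gtrsim\log|\cS|$ and $K\ge dH$ \cite{domingues}. For fixed $m$, the leading term of the theorem is therefore optimal up to logarithms.

\textbf{Comparison with \cite{ghosh22} and \cite{zhou26}.} Take $m=1$ and ignore logarithms. Our whole bound is below that of \cite{ghosh22} once $K\ge H^{10}/d$, and below that of \cite{zhou26} once $K\ge H^{10}/d^3$. For smaller $K$ theirs can be better. Our hidden factors are polynomial in $\log|\cA|$, whereas those of \cite{ghosh22} involve only $\log\log|\cA|$. Both papers play Markov policies, while we play mixtures of guarded policies. Finally, \cite{zhou26} needs neither $K$ nor a bound on the total variation of $\mu_h$.

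\textbf{Infinite-dimensional features.} Let $\Gamma_K=\sup\frac12\ln\det(I+\Phi)$ be the information gain, with $\Phi$ as in Definition~\ref{def:d}. Since $x/(x+\lambda_0)\le\ln(1+x)/\lambda_0$, we may take $d=1+18B^2H^3\Gamma_K$. If $\Gamma_K=O(K^a)$ with $a<1$, both metrics are $\tO(K^{(1+a)/2})$ for fixed $m,H,B$. A bound of the form $\sqrt{d^3K}$ would be sublinear only for $a<1/3$.

\begin{cor}\label{cor:safe}
Suppose also that some policy $\bar\pi$ has $V_j^{\bar\pi}\ge b_j+\gamma$ for all $j\in[m]$, with $\gamma>0$ known. There are polynomial-time algorithms that, with probability at least $1-p$, have
\[
\Reg(K)\le\iota\,\frac H\gamma\big(m\sqrt{dH^3K}+m^2dH^7\big)
\]
together with: (a) $\Vio(K)=0$, if $\bar\pi$ is known; (b) $\Vio(K)\le\iota\,m^2d(H^3/\gamma+H^7)$, if it is not.
\end{cor}

\subsection{Outline of the Proof}\label{sec:outline}

\textbf{Step 1: A learner with certificates and few policies.}

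\begin{lem}\label{lem:learn}
Fix $Y\in\Delta$ and $p'\in(0,1)$ with $L\ge C\log(KHB|\cA|/p')$, where $C$ is a large absolute constant. In $K$ episodes, Algorithm~\ref{alg:learn} uses at most $RG$ policies. With probability at least $1-p'$, for every $k\le K$ the policy $\pi$ and the certificate of its $k$-th episode satisfy
\[
\cD(Y)-\langle Y,v(\pi)\rangle\le\cert\le\iota\big(\sqrt{dH/k}+dH^6/k\big).
\]
\end{lem}

Each regression target is fixed before its data are drawn. We therefore need no cover of a class of value functions, which is the source of the extra factor $d$ in \cite{ghosh22}. The guard makes \emph{every} proposal policy nearly optimal, yet it rarely stops an optimal one. The multiplicative update can then explore freely, and it covers all guarded policies in $R$ rounds.

\textbf{Step 2: Mixing or cutting.} A policy that is nearly optimal for $Y$ may be far from feasible, so the strong metrics do not allow us to play it alone. Suppose that $\langle\cdot,\by\rangle$ varies little on $S_\tau$. Then the pool can compensate for $\pi^\circ$. If it varies a lot, then a rough estimate of $v(\pi^\circ)$ already gives a nearly central cut.

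Let $M_0=1+10m\ln(12K)$ and $M=\lceil M_0\log_2(4K)\rceil$. Let $\cE$ be the event that the following hold for the first $M$ learners:
\begin{itemize}[leftmargin=*]
\item their points $Y_\tau$ are near-centroids;
\item the conclusion of Lemma~\ref{lem:learn} holds for each of them;
\item $\|\hat v(\pi)-v(\pi)\|_\infty\le\rad(\pi)$ at all times, for all their policies and for the initial pool policy.
\end{itemize}

\begin{lem}[Few cuts]\label{lem:cuts}
On $\cE$, we always have $U\ge\mathrm{OPT}$ and $\{F\le-\tau\}\subseteq S_\tau$. Each level starts at most $M_0$ learners, and every episode reaches line~\ref{ln:mix}.
\end{lem}

\begin{lem}[Mixing]\label{lem:mix}
On $\cE$, the mixture in line~\ref{ln:mix} exists, and $v(\pi_k)\ge(\mathrm{OPT},b_1,\dots,b_m)-\eta_k\one$.
\end{lem}

\textbf{Step 3: Counting episodes.} A learner at level $\tau$ is stopped once $\chi<\tau/2$, and until then it is played with probability $\tau/(40m\chi)$. It follows that level $\tau$ lasts $\tO(m^2dH/\tau^2+m^2dH^6/\tau)$ episodes. Each of them costs $O(\tau)$ plus an evaluation error. Appendix~\ref{app:thm} adds up these costs.

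\section{Conclusion and Future Work}

For a fixed number of constraints, linear CMDPs admit strong regret and violation at the minimax rate, in polynomial time and without a feasibility margin. We do not claim that the factor $m$ or the additive term is optimal. It remains open whether $m$ can be replaced by a power of $\log m$, and whether the additive term can be reduced to $dH^2$, which would make the bound optimal for every $K$.

\appendix
\bigskip
\noindent\textbf{Organization of Appendix.} Appendices~\ref{app:pre} and \ref{app:learn} analyze the learner. Appendices~\ref{app:red} and \ref{app:thm} analyze the reduction, and use the learner only through Lemma~\ref{lem:learn}. Appendix~\ref{app:supp} collects standard facts. Appendix~\ref{app:safe} proves Corollary~\ref{cor:safe}.

\smallskip
\noindent\textbf{Notations.} For a guarded policy, $\rho_h(f)$ is the expectation of $f(z_h)$ times the indicator that the first $h$ proposals are accepted. For the learner's reward $r$, the optimal values are $V_h^*,Q_h^*\in[0,1]$, and $\pi^*$ is a deterministic Markov policy attaining them. We put $\delta_h=r_h+\bP_hV_{h+1}-Q_h$ and $\mathsf W=W_1(x_1)$. Primes refer to the quantities at the end of a phase. The letter $C$ denotes absolute constants.

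\section{Preliminary Results}\label{app:pre}

Here and in Appendix~\ref{app:finite} we work in a \emph{finite model}. This is an MDP with at most $N_0$ states per step, features in $\phi(\cS\times\cA)$, and rewards in $[0,1/H]$. We require $r_h$ to be linear in $\phi$ with coefficient norm at most $B$. For each $f\ge0$, we require $\bP_hf$ to be linear with coefficient norm at most $2B\max f$. We also assume $L\ge C\log(KHN_0|\cA|/p')$.

All functions of the next state that Algorithm~\ref{alg:learn} regresses lie in $[0,H]$. So every target has conditional mean $\langle\phi,\theta\rangle$ with $\|\theta\|\le3BH$. Also $\phi(z)\neq0$, because $\langle\phi(z),\int\psi_h\,d\nu_h\rangle=1$. Hence all widths and all $Z_{t,h}$ are positive.

\begin{lem}[Regression]\label{lem:reg}
With probability at least $1-p'/4$, all calls completed within $K$ episodes satisfy the following.
\begin{enumerate}[label=(\roman*)]
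\item If $J(n+1)\le K$, then $\ell=\textsc{Width}(\pi,s)$ has $\rho_h(\min\{1,\ell_h/s_h\})\le200d/n$ for all $h$.
\item Suppose a list has $I$ entries, with weights $s^j$ and previously computed widths $\ell^j$. Suppose $\sigma^2\ge I/J$ and $\mathrm{Var}(y|z)\le\sigma^2s_h^j(z)$ for all $j$ and $z$. Then for all $z$,
\[
|\textsc{Fit}_h(y)(z)-\bE[y|z]|\le\sigma\Big(10\Big/\sum\nolimits_j1/\ell^j_h(z)\Big)^{1/2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
We condition on the past before each call and omit $h$. There are at most $KHN_0|\cA|$ combinations of a call, a step and a pair $z$. It suffices to show that each fails with probability $e^{-\Omega(L)}$.

Let $q_a(z)$ be the lower $a$-quantile of $\|\phi(z)\|^2_{\Lambda^{-1}}$ for a random block. By Hoeffding's inequality,
\begin{equation}\label{eq:quant}
q_{0.9}(z)\le\ell(z)\le q_{0.99}(z)
\end{equation}
except with probability $e^{-\Omega(L)}$.

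(i) By \eqref{eq:quant} and Markov's inequality, $\min\{1,\ell/s\}\le100\,\bE_\Lambda\min\{1,\|\phi\|^2_{\Lambda^{-1}}/s\}$ pointwise. Take $n+1$ independent episodes. Let $\varphi_l=\phi/\sqrt s$ at the step-$h$ sample of episode $l$, and $\varphi_l=0$ if there is none. Put $\Psi=\sum_l\varphi_l\varphi_l^\top$. The inequality $\min\{1,x\}\le2x/(1+x)$, the Sherman--Morrison formula and exchangeability give
\[
\rho_h(\min\{1,\ell/s\})\le200\,\bE\|\varphi_{n+1}\|^2_{(\Psi+\lambda)^{-1}}=\frac{200}{n+1}\,\bE\tr[\Psi(\Psi+\lambda)^{-1}].
\]
We have $\Psi\preceq H\Phi$, where $\Phi$ is the unweighted sum. As $\lambda J/H=\lambda_0$, the trace is at most $\tr[J\Phi(J\Phi+\lambda_0)^{-1}]$. This is at most $d$, because $J\Phi$ is a sum of at most $J(n+1)\le K$ terms.

(ii) Consider one of the $L$ repetitions, with pooled operator $\Lambda=\sum_j\Lambda_j$. Given the sampled pairs, the targets are independent. The squared bias at $z$ is at most $(I\lambda)^2\|\theta\|^2\|\Lambda^{-1}\phi\|^2\le\sigma^2I\lambda\|\Lambda^{-1}\phi\|^2$. The variance is at most $\sigma^2\phi^\top\Lambda^{-1}(\Lambda-I\lambda)\Lambda^{-1}\phi$. The sum of these bounds is $\sigma^2\|\phi\|^2_{\Lambda^{-1}}$. So the squared error is at most $5\sigma^2\|\phi\|^2_{\Lambda^{-1}}$ with probability at least $0.8$.

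Next,
\[
\|\phi\|^{-2}_{\Lambda^{-1}}=\min_{\langle f,\phi\rangle=1}\langle f,\Lambda f\rangle\ge\sum_j\|\phi\|^{-2}_{\Lambda_j^{-1}} .
\]
By \eqref{eq:quant}, each $j$ has $\|\phi\|^2_{\Lambda_j^{-1}}>\ell^j$ with probability at most $0.1$. By Markov's inequality, with probability at least $0.8$ these indices carry at most half of $\sum_j1/\ell^j$. In that case $\|\phi\|^2_{\Lambda^{-1}}\le2/\sum_j1/\ell^j$. Each repetition thus meets the claimed bound with probability at least $0.6$. The median meets it except with probability $e^{-L/50}$.
\end{proof}

We will show that the following hold everywhere at the start of phase $i\le G$:
\begin{enumerate}[label=(I\arabic*)]
\item $Q_h\ge0$ and $\delta_h\ge0$;
\item $1/K\le W_h\le18H$ and $\kappa_h(\delta_h+\bP_hW_{h+1})\le W_h$;
\item $\bE_{\pi^*}[\sum_{l\ge h}\ln(1/\kappa_l(z_l))\mid x_h=x]\le6\beta Gi$;
\item $\kappa_h\le W_h/(W_h+\beta c_h)$.
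\end{enumerate}

\begin{lem}[Guard]\label{lem:guard}
(a) If (I1)--(I3) hold, then
\[
0\le V_h^*-V_h\le3W_h,\qquad \bE_{\pi^*}\Big[\sum_{l\ge h}c_l\,\Big|\,x_h=x\Big]\le3W_h(x),\qquad \bP_h(V^*_{h+1}-V_{h+1})\le Q_h^*-Q_h\le w_h .
\]
(b) If (I4) also holds, then every guarded policy has $\rho_h(w_h)\le3\mathsf W$ and $\bE\sum_hc_h\le12G^4\mathsf W$. Its suboptimality is at most $15G^4\mathsf W$.
\end{lem}

\begin{proof}
(a) By (I1) and backward induction, $Q_h\le Q_h^*$ and $V_h\le V_h^*$. Hence $\delta_h\le1$. Telescoping gives, for any policy,
\begin{equation}\label{eq:tele}
V_h^\pi(x)-V_h(x)=\bE_\pi\Big[\sum_{l\ge h}(\delta_l-c_l)\,\Big|\,x_h=x\Big].
\end{equation}
Run $\pi^*$ from $x_h=x$, and let $A_l=\ln(1/\kappa_l(z_l))\ge0$. We use Khasminskii's moment argument. By (I3), every tail sum of the $A_l$ has conditional mean at most $1/(2G)$. We have $(\sum_lA_l)^j\le j!\sum_{l_1\le\dots\le l_j}A_{l_1}\cdots A_{l_j}$. Taking conditional expectations from the last index to the first gives $\bE(\sum A_l)^j\le j!(2G)^{-j}$. Therefore $\bE\exp(G\sum A_l)\le2$, and
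\[
\Pr\Big(\prod_{l\ge h}\kappa_l<\tfrac12\Big)\le2^{1-G}\le\frac1{HK}.
\]
Iterating (I2) gives $\bE\sum_{l\ge h}\delta_l\,\kappa_h\cdots\kappa_l\le W_h(x)$. It follows that $\bE\sum_{l\ge h}\delta_l\le2W_h(x)+1/K\le3W_h(x)$. With \eqref{eq:tele}, $c\ge0$ and $V\le V^*$, this proves the first two claims. The third follows from
\[
Q_h^*-Q_h=\delta_h+\bP_h(V^*_{h+1}-V_{h+1})\le\delta_h+3\bP_hW_{h+1}\le3W_h/\kappa_h
\]
and $Q_h^*-Q_h\le1$.

(b) Let $\mathsf M_h$ equal $W_h(x_h)$ if no proposal was rejected before step $h$, and $0$ otherwise. By (I2) this is a nonnegative supermartingale. So $\rho_h(w_h)\le3\bE\mathsf M_h\le3\mathsf W$. By the maximal inequality,
\[
\bE\max_h\mathsf M_h\le\mathsf W+\int_{\mathsf W}^{18H}\frac{\mathsf W}t\,dt\le G\mathsf W .
\]
Greedy actions have $c_h=0$, and (I4) says that $\beta\kappa_hc_h\le(1-\kappa_h)W_h$. Hence
\[
\beta\,\bE\sum_hc_h\le\sum_h\bE[\mathsf M_h\one\{\text{the first rejection is at step }h\}]\le G\mathsf W .
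\]
By \eqref{eq:tele} and (I1), the value of the policy is at least $V_1(x_1)-12G^4\mathsf W\ge V_1^*(x_1)-15G^4\mathsf W$.
\end{proof}

\section{Proof of Lemma~\ref{lem:learn}}\label{app:learn}

Phase $i$ uses $R$ policies and $3RL(H+1)2^i$ episodes. At most $G$ phases begin, so there are at most $RG$ policies. Every completed phase has $J(n+1)\le K$.

\subsection{Finite models}\label{app:finite}

We work on the event of Lemma~\ref{lem:reg}. The initial values satisfy (I1)--(I4). Assume that these hold at the start of a completed phase $i$.

\textbf{The weights are valid.} By Lemma~\ref{lem:reg}(ii) with $\sigma=1$,
\begin{equation}\label{eq:X}
0\le X_{t,h}-\bP_hV_{h+1}^2\le7\min\{1,\ell^0_{t,h}\}^{1/2}.
\end{equation}
By (I1), $\bP_hV_{h+1}\ge[Q_h-1/H]_+$, so $(\bP_hV_{h+1})^2\ge Q_h^2-2/H$. Therefore
\begin{equation}\label{eq:var}
0\le\mathrm{Var}(V_{h+1}|z)\le\bP_hV_{h+1}^2-Q_h^2+2/H\le s_{t,h}.
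\end{equation}
By definition, $\bar Z_{t,h}\le(H-h+1)\min\{1,3W_h\}$. With (I2) this gives $\bP_h\bar Z_{t,h+1}\le(H-h)w_h$. Hence $\mathrm{Var}(\bar Z_{t,h+1}|z)\le H^2w_h\le s_{t,h}/J$. By Lemma~\ref{lem:reg}(ii) with $\sigma^2=1/J$, the fit of $\bar Z_{t,h+1}$ has error at most $u_{t,h}$. We obtain
\begin{equation}\label{eq:Z}
\kappa_h\big(\bP_h\bar Z_{t,h+1}+\min\{w_h,u_{t,h}\}\big)\le Z_{t,h}\le\kappa_h\big(\bP_h\bar Z_{t,h+1}+\min\{H,3u_{t,h}\}\big).
\end{equation}

\textbf{(I1) is preserved.} By \eqref{eq:var} and Lemma~\ref{lem:reg}(ii) with $I=J$ and $\sigma=1$, the error of $\hat q_h$ is at most $(10/(H\sum_t1/\ell_{t,h}))^{1/2}=u_h$. Suppose inductively that $V_{h+1}\le V'_{h+1}\le V^*_{h+1}$. By Lemma~\ref{lem:guard}(a), $V'_{h+1}-V_{h+1}$ has conditional variance at most $w_h\le s_{t,h}/H$. Taking $I=R$ and $\sigma^2=1/H$ shows that its fit also has error at most $u_h$. Hence $Q_h\le Q'_h\le r_h+\bP_hV'_{h+1}\le Q_h^*$. This continues the induction, and it gives
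\begin{equation}\label{eq:delta}
0\le\delta'_h\le\min\{w_h,4u_h\}.
\end{equation}

\textbf{(I2) is preserved.} Let $\gm$ denote the geometric mean over $t\le R$. The policy update telescopes:
\[
1\ge\pi_h^{R+1}(a|x)=\frac1{|\cA|}\prod_t\frac{Z_{t,h}(x,a)}{\bar Z_{t,h}(x)} .
\]
Thus $\gm Z_{t,h}(x,a)\le e^{1/H}\gm\bar Z_{t,h}(x)$ for every $a$. By the AM--GM inequality,
\[
(\gm\min\{w_h,u_{t,h}\})^{-2}\le w_h^{-2}+u_h^{-2}\le2\min\{w_h,u_h\}^{-2}.
\]
The geometric mean is concave and homogeneous, so it is superadditive. The left side of \eqref{eq:Z} now gives
\[
\kappa_h\big(\bP_h\gm\bar Z_{t,h+1}+\min\{w_h,u_h\}/\sqrt2\big)\le e^{1/H}\gm\bar Z_{t,h}.
\]
Multiply by $6e^{(H-h)/H}$, and use \eqref{eq:delta} and $6/\sqrt2>4$. The result is $\kappa_h(\delta'_h+\bP_hW'_{h+1})\le W'_h$. Also $1/K\le W'_h\le1+6eH\le18H$. So (I2) holds for $(Q',W',\kappa)$, and hence for $(Q',W',\kappa')$.

\textbf{(I3) and (I4) are preserved.} (I4) holds by construction. Lemma~\ref{lem:guard}(a), applied to $(Q',W',\kappa)$, gives $\bE_{\pi^*}[\sum_{l\ge h}c'_l\mid x_h]\le3W'_h(x_h)$ for every $h$. Cover $[1/K,18H]$ by $G$ intervals of the form $[a,2a)$. For one such interval, apply this bound at the first step $l\ge h$ with $W'_l(x_l)\in[a,2a)$. This yields
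\[
\bE_{\pi^*}\Big[\sum_{l\ge h}\frac{c'_l}{W'_l}\one\{W'_l\in[a,2a)\}\,\Big|\,x_h\Big]\le\frac{3\cdot2a}a=6 .
\]
Since $\ln(1/\kappa'_l)\le\ln(1/\kappa_l)+\beta c'_l/W'_l$, summing over the intervals proves (I3) for phase $i+1$.

\textbf{The width shrinks.} Fix $t$, and let $\rho_h$ and $\bE$ refer to guarded $\pi^t$. The middle expression in \eqref{eq:var} is nonnegative, so
\[
\sum_h\rho_h\Big(\bP_hV_{h+1}^2-Q_h^2+\frac2H\Big)\le2+\bE\sum_h\big(V_h(x_h)^2-Q_h(z_h)^2\big)\le2+2\,\bE\sum_hc_h .
\]
Put $a_i=dH/(nJ)$ and $\Xi=G^4+JH^3$. By \eqref{eq:X} and Lemmas~\ref{lem:reg}(i) and \ref{lem:guard}(b),
\[
\sum_h\rho_h(s_{t,h})\le3+24G^4\mathsf W+3JH^3\mathsf W+100H\sqrt{d/n}\le C(1+JHa_i+\Xi\mathsf W).
\]
Let $\zeta_h=\min\{1,\ell_{t,h}/s_{t,h}\}$. Then $\sum_h\rho_h(\zeta_h)\le200Ja_i$, and $\min\{H,3u_{t,h}\}\le(90s_{t,h}\zeta_h/J)^{1/2}+H\zeta_h$. Unrolling the right side of \eqref{eq:Z} and applying the Cauchy--Schwarz inequality gives
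\[
\bar Z_{t,1}(x_1)\le\sum_h\rho_h(\min\{H,3u_{t,h}\})\le C\sqrt{a_i(1+JHa_i+\Xi\mathsf W)}+CJHa_i .
\]
This holds for every $t$. By the AM--GM inequality,
\[
\mathsf W'\le\mathsf W/4+f_i,\qquad f_i:=1/K+C\sqrt{a_i}+C\Xi a_i .
\]
We have $f_i\le2f_{i+1}$, and initially $\mathsf W\le2\le4f_0$. By induction, $\mathsf W\le4f_i$ during phase $i$.

If episode $k$ lies in phase $i$, then $k\le12JL2^i$, so $a_i\le12LdH/k$. Also $\Xi\le\iota H^5$. With Lemma~\ref{lem:guard}(b), we conclude that with probability at least $1-p'/4$, in every episode $k\le K$,
\begin{equation}\label{eq:finite}
\text{suboptimality}\le15G^4\mathsf W\le\iota\big(\sqrt{dH/k}+dH^6/k\big).
\end{equation}

\subsection{General state spaces}

The construction below is used only in the analysis. Write $\mathsf p_h(x'|z)=\langle\phi(z),\psi_h(x')\rangle$ and $\epsilon_0=1/(8KH)$. Let $N_0$ be a sufficiently large polynomial in $K,H,B$ and $\log(|\cA|/p')$. The condition on $L$ in Appendix~\ref{app:pre} then follows from the one in Lemma~\ref{lem:learn}.

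\textbf{A random finite model.} Give step $1$ the single state $x_1$. Give each step $h\ge2$ the states $l\in[N_0]$, with labels $\xi_{h,l}\in\cS$ from which they inherit features and rewards. Call the labels \emph{regular} if, for every labelled pair $z$ at a step $h<H$, the numbers $\mathsf p_h(\xi_{h+1,l}|z)$ are nonnegative and have average at most $1+\epsilon_0$.

For regular labels, let $\bP'_h$ move from $z$ to $l$ with probability $\mathsf p_h(\xi_{h+1,l}|z)/((1+\epsilon_0)N_0)$, and send the remaining mass to $l=1$. Then
\[
\bP'_hf(z)=\Big\langle\phi(z),\ f(1)\!\int\!\psi_h\,d\nu_h+\frac1{(1+\epsilon_0)N_0}\sum_l(f(l)-f(1))\psi_h(\xi_{h+1,l})\Big\rangle .
\]
For $f\ge0$ the coefficient has norm at most $2B\max f$. So this is a finite model.

\textbf{Two experiments.} In the first experiment, draw all labels $\xi_{h+1,l}\sim\nu_h$ independently. If they are regular, run the learner in $\bP'$, showing it the labels of the states it visits.

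In the second, run the learner for $K$ episodes in the true MDP. At each step, place the $K$ visited states at uniformly random distinct positions in $[N_0]$. Draw the other labels independently as before.

Both experiments produce labels, positions and the learner's choices. Compare their densities with respect to the independent label law times counting measure. The learner's choices contribute the same factors to both. A transition in episode $k$ contributes $\mathsf p_h/(N_0-k+1)$ in the second experiment, and at least $\mathsf p_h/((1+\epsilon_0)N_0)$ in the first. On regular labels, the second density is thus at most
\[
\big((1+\epsilon_0)N_0/(N_0-K)\big)^{KH}\le2
\]
times the first. So in the second experiment, the probability that the labels are regular and \eqref{eq:finite} fails for $\bP'$ is at most $p'/2$.

\textbf{Comparing values.} In the second experiment, condition on the run and the positions. Consider the following $[0,1]$-valued functions $f$: the constant $1$, the true $V^*_{h+1}$, and the true step-$(h+1)$ value functions of each policy played, both before and after a rejection. There are at most $2K+2$ of them. The remaining labels of step $h+1$ are independent of these functions and of the labels of step $h$. The $K$ visited states change an average below by at most $2KB/N_0$. By Hoeffding's inequality and a union bound, with probability at least $1-p'/2$,
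\[
\Big|\frac1{N_0}\sum_l\mathsf p_h(\xi_{h+1,l}|z)f(\xi_{h+1,l})-\bP_hf(z)\Big|\le\epsilon_0
\]
for all $h<H$, all such $f$ and all labelled pairs $z$.

The required nonnegativity holds almost surely under the independent label law. By absolute continuity it holds almost surely here too. So the labels are regular, and $|\bP'_hf-\bP_hf|\le4\epsilon_0$ at labelled pairs. By backward induction, the optimal value and the value of each policy played differ between the two models by at most $4H\epsilon_0$. Suboptimalities therefore differ by at most $1/K$, which the certificate includes. They are also at most $1$. Lemma~\ref{lem:learn} now follows from \eqref{eq:finite}. \qed

\section{Proof of Lemmas~\ref{lem:cuts} and \ref{lem:mix}}\label{app:red}

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
We argue up to the moment at which an $(M+1)$-th learner would start. The count below shows that this moment never comes.

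\emph{The upper bound.} By Lemma~\ref{lem:learn} and \eqref{eq:weak},
\[
\langle Y_\tau,\hat v(\pi^\circ)\rangle+\chi\ge\cD(Y_\tau)\ge\langle Y_\tau,(\mathrm{OPT},b_1,\dots,b_m)\rangle .
\]
So line~\ref{ln:U} can be carried out, and it keeps $U\ge\mathrm{OPT}$. Whenever the algorithm passes that line,
\begin{equation}\label{eq:center}
\langle Y_\tau,\by\rangle\ge-\chi .
\end{equation}

\emph{Cuts are valid.} Suppose that $F(Y)\le-\tau$ at present. Consider an earlier cut at level $\tau$, made with $\pi^\circ,\by,\chi$ and a target $\bb^{\rm old}\ge\bb$. The policy $\pi^\circ$ is now in the pool, so
\[
\langle Y,\by\rangle\le\langle Y,v(\pi^\circ)-\bb^{\rm old}\rangle+\chi\le F(Y)+\chi\le\chi-\tau .
\]
Hence $Y$ survived every cut, and $Y\in S_\tau$.

\emph{Cuts remove volume.} Volumes are $m$-dimensional. Let $f=\langle\cdot,\by\rangle$, whose range on $S_\tau$ has length $\omega$. If $\chi<\tau/2$, then by \eqref{eq:center} the surviving points have $f<f(Y_\tau)$, and there are none if $\omega=0$. If $\omega\ge16m\chi$, the surviving points have $f\le f(Y_\tau)+2\chi\le f(Y_\tau)+\omega/(8m)$. Since $Y_\tau$ is a near-centroid, in both cases they satisfy $f\le f(\bar Y)+\omega/(4m)$. By Lemma~\ref{lem:grun}, the volume is multiplied by at most $1-1/e+1/4<0.9$.

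\emph{Active levels have volume.} Let $\tau$ be active, and let $Y^\circ$ minimize $F$. Then $F(Y^\circ)<-2\tau$. The function $F$ is convex and at most $2$ on $\Delta$. So $F\le-2\tau+\frac\tau3(2+2\tau)\le-\tau$ on $Y^\circ+\frac\tau3(\Delta-Y^\circ)$. This set lies in $S_\tau$, and therefore $\mathrm{vol}(S_\tau)\ge(12K)^{-m}\mathrm{vol}(\Delta)$.

Thus at most $10m\ln(12K)$ cuts at a level precede the start of any of its learners. Each level starts at most $M_0$ learners, and there are at most $\log_2(4K)$ levels. Finally, $U$ never increases, so a learner triggers line~\ref{ln:U} at most once per episode. Every episode therefore reaches line~\ref{ln:mix}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
If $\epsilon\le1/K$, the minimax theorem gives the required mixture of pool policies. Otherwise no cut was made on the last pass, so $\chi\ge\tau/2$, $\omega<16m\chi$ and $\alpha\le1/20$. By the minimax theorem, it suffices to show that
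\begin{equation}\label{eq:goal}
\alpha\langle Y,\by\rangle+(1-\alpha)F(Y)\ge-5\tau\qquad\text{for all }Y\in\Delta .
\end{equation}
Fix $Y$, and let $Y^\circ$ minimize $F$. Put $D=F(Y)+\epsilon\ge0$ and $t=\tau/(\tau+D)$. The point $Y'=Y^\circ+t(Y-Y^\circ)$ has $F(Y')\le-\epsilon+tD\le-\tau$. By Lemma~\ref{lem:cuts}, both $Y^\circ$ and $Y'$ lie in $S_\tau$, and so does $Y_\tau$. Using \eqref{eq:center},
\[
\langle Y,\by\rangle=\langle Y^\circ,\by\rangle+\frac1t\langle Y'-Y^\circ,\by\rangle\ge-\chi-\omega-\omega\Big(1+\frac D\tau\Big)\ge-33m\chi-16m\chi\frac D\tau .
\]
Hence $\alpha\langle Y,\by\rangle\ge-\tau-0.4D$. Also $(1-\alpha)F(Y)=(1-\alpha)(D-\epsilon)\ge0.4D-4\tau$. Adding these proves \eqref{eq:goal}.

The second claim follows from line~\ref{ln:mix}, from $v\ge\hat v-\rad\,\one$, and from $U\ge\mathrm{OPT}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

Given the past at its start, a learner sees an ordinary run in the MDP. So Lemma~\ref{lem:learn} applies to it with $p'=p/(4M)$. We compute each near-centroid with failure probability $p/(4M)$. There are at most $P=1+MRG\le\iota mH$ policies, and successive returns of a policy are independent and identically distributed. Hoeffding's inequality, with a union bound over policies, coordinates and counts, shows that all radii are valid with probability at least $1-p/4$. Thus $\Pr(\cE)\ge1-3p/4$. We spend the remaining $p/4$ on Lemma~\ref{lem:cond}, applied once for the radii and once for each level.

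By Lemma~\ref{lem:mix}, it remains to bound the sum of the $\eta_l$ over the first $k$ episodes.

\textbf{The radii.} A policy drawn $N\ge1$ times contributes at most $1+2\sqrt{LN}\le3\sqrt{LN}$ to the sum of the radii of the drawn policies. That sum is therefore at most $3\sqrt{LPk}$. By Lemma~\ref{lem:cond},
\[
\sum_{l\le k}\bE_{\pi\sim\pi_l}\rad(\pi)\le\iota\sqrt{mHk}.
\]

\textbf{One learner.} Take a learner at level $\tau$ that has received $N$ episodes, and let $\Sigma$ be the sum of $\chi$ over them. It uses at most $RG$ policies. Lemma~\ref{lem:learn} and the same count of radii give $\Sigma\le\iota(\sqrt{dHN}+dH^6)$. Each of these episodes had $\chi\ge\tau/2$, so $N\le2\Sigma/\tau$. Solving for $\Sigma$ gives
\[
\Sigma\le\iota(dH/\tau+dH^6).
\]

\textbf{One level.} Let $k_\tau$ be the number of episodes, among the first $k$, that are played with active level $\tau$. In each of them $\tau=40m\alpha\chi$. Here $\alpha\chi$ is the conditional mean of $\chi\one\{\pi^\circ\text{ is drawn}\}\in[0,2]$. The level has at most $M_0\le\iota m$ learners. By Lemma~\ref{lem:cond},
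\[
\tau k_\tau\le\iota\,m^2(dH/\tau+dH^6).
\]
Also $\tau k_\tau\le\tau k$. Since $\min\{\tau k,a/\tau+a'\}\le\sqrt{ak}+a'$, we get $\tau k_\tau\le\iota(m\sqrt{dHk}+m^2dH^6)$.

There are at most $\log_2(4K)$ levels. The episodes with $\epsilon\le1/K$ add at most $1$ to $\sum_l\tau_l$. Therefore
\[
\sum_{l\le k}\eta_l\le\iota\big(m\sqrt{dHk}+m^2dH^6\big).
\]
Multiplying by $H$ restores the original units. \qed

\section{Supporting Results}\label{app:supp}

\begin{lem}\label{lem:grun}
Let $S$ be an $m$-dimensional convex body with centroid $\bar Y$. Let $f$ be a linear function whose range on $S$ has length $\omega>0$. For $t\ge0$, the set $\{f\le f(\bar Y)+t\}$ contains at most a fraction $1-1/e+mt/\omega$ of the volume of $S$.
\end{lem}
\begin{proof}
The case $t=0$ is Gr\"unbaum's theorem \cite{grunbaum}. For any level set of $f$ in $S$, the body contains the two cones that join it to a minimizer and a maximizer of $f$. Comparing volumes shows that the density of $f$ under the uniform law on $S$ is at most $m/\omega$.
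\end{proof}

\begin{lem}\label{lem:cond}
Let $X_l\in[0,a]$ be adapted to a filtration $(\mathcal F_l)$. With probability at least $1-p'$, for all $k$,
\[
\sum_{l\le k}\bE[X_l|\mathcal F_{l-1}]\le2\sum_{l\le k}X_l+2a\ln(1/p').
\]
\end{lem}
\begin{proof}
Rescale so that $a=1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_l(\frac12\bE[X_l|\mathcal F_{l-1}]-X_l)$ is a supermartingale. Apply the maximal inequality.
\end{proof}

\textbf{Computing a near-centroid.} An active $S_\tau$ is an explicit polytope in $\Delta$. By the proof of Lemma~\ref{lem:cuts}, it contains a ball of radius $1/\mathrm{poly}(m,K)$, which a linear program finds. A point within total variation distance $p''$ of uniform can then be sampled in time $\mathrm{poly}(m,K,\log(1/p''))$ \cite{lv}. In coordinates where the uniform law on $S_\tau$ has identity covariance, $S_\tau-\bar Y$ contains the unit ball and lies in the ball of radius $m+1$ \cite{kls}. By Hoeffding's inequality, the mean of $\mathrm{poly}(m)\log(1/p')$ samples is a near-centroid with probability at least $1-p'$.

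\section{Analysis for Zero Constraint Violation}\label{app:safe}

We prove Corollary~\ref{cor:safe} in the original units, so $\eta_k\le4H$ now denotes $H$ times the reported value. Put $\mathcal R(k)=\iota(m\sqrt{dH^3k}+m^2dH^7)$. Mixing with a strictly feasible policy is a standard device \cite{liu,kitamura}. The reported values tell us how much of it to use.

(a) In each episode, let $\pi$ and $\eta$ be the next mixture and reported value of Algorithm~\ref{alg:master}. With probability $\vartheta=\gamma/(\gamma+\eta)$, play $\pi$ and advance the algorithm. Otherwise play $\bar\pi$. By Theorem~\ref{thm:main}, utility $j$ is at least
\[
\vartheta(b_j-\eta)+(1-\vartheta)(b_j+\gamma)=b_j .
\]
The reward shortfall is at most $\vartheta\eta+(1-\vartheta)H=\vartheta\eta(1+H/\gamma)$. The sum of $\eta$ over the episodes that advance the algorithm is at most $\mathcal R(K)$. Lemma~\ref{lem:cond} then gives $\sum\vartheta\eta\le2\mathcal R(K)+\iota H$. Since $\gamma\le H$, the regret bound follows.

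(b) First run Algorithm~\ref{alg:master} with the feasible thresholds $b_j+\gamma$, until it reports $\eta_k\le\gamma/2$. The mixture $\pi_k$ then satisfies every original constraint with margin $\gamma/2$. Use it as $\bar\pi$ in part (a) for the remaining episodes.

Suppose that $k_0\le K$ episodes are played in the first stage, and let $\Sigma=\sum_{k\le k_0}\eta_k$. Then $k_0\le2\Sigma/\gamma$ and $\Sigma\le\mathcal R(k_0)$. Solving gives $\Sigma\le\iota m^2d(H^3/\gamma+H^7)$, and the total violation is at most $\Sigma$. The regret of the first stage is at most $Hk_0\le2H\mathcal R(K)/\gamma$. Dividing $p$ among the three events used completes the proof. \qed

\end{document}
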